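# Exact Power-Distortion Metrics for Large Unmatched Gaussian Sensor Networks above a Fixed Power Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—A Gaussian source is observed in noise by $M$ sensors that share a Gaussian multiple-access channel, with one channel use per source sample. Akyol and Mitra bounded the least mean squared error from above by amplify-and-forward (AF) transmission and from below by data processing. Their bounds meet only when the communication and sensing gains are exactly matched. This paper determines the least error exactly, over all codes and block lengths, for large networks with no such matching. Under a weighted sum-power constraint, AF is optimal whenever the gains and weights lie in an arbitrary fixed range $[1/K,K]$ and both $M$ and the total power exceed thresholds that depend only on $K$. Under individual power constraints, AF with power control is optimal whenever the power bottleneck is shared by enough comparable sensors with enough total received power. Examples show that neither of these two requirements can be dropped. The thresholds obtained are exponential in a power of $K$.

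## I. INTRODUCTION

A vehicle that collects data from a sensor network should go where it can estimate the source best. To compare locations, it needs the power-distortion function of the network. Akyol and Mitra [1] derived upper and lower bounds on this function, and found that the two bounds can lead to different paths. This raises the question of which bound, if either, is the true cost.

Gastpar [2] proved that amplify-and-forward (AF) transmission is optimal for identical sensors. Behroozi, Alajaji and Linder [3] and Tian, Chen, Diggavi and Shamai [4] extended this to *matched* networks, where the gain with which each observation reaches the receiver is proportional to its sensing gain. These are exactly the networks for which the bounds in [1, Theorem 1] coincide. To our knowledge, they are the most general case with a published exact solution. Matching imposes $M-1$ equations on the parameters, so a small movement of the receiver generally destroys it. Uncoded transmission is also optimal in related models, such as a bivariate source at low signal-to-noise ratio (SNR) [5] and a sum of independent symmetric sources [6].

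The difficulty in unmatched networks is the following. An AF sensor spends part of its power on the source component that all sensors share. If some sensors describe this component digitally, others can remove it by Wyner–Ziv coding or by a modulo operation, and use the power saved to raise their gain. We show that this cannot help when many comparable sensors, with enough total power, would have to do it together. A nonlinear map that saves power also makes the channel carry information that the receiver does not need, and in that regime the loss exceeds the saving.

Our results are as follows.

- For individual power constraints, we give the exact distortion when the bottleneck is shared by enough comparable sensors with enough received power (Theorem 1). This covers any number of large clusters with arbitrary gains. With high probability, it also covers large random deployments with bounded parameters and a mild tail condition. In general the answer equals neither bound of [1].
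- For the weighted sum-power constraint, we prove that the upper bound of [1, Theorem 2] is exact for parameters in any fixed range, once the number of sensors and the total power exceed thresholds set by that range (Theorem 2). Neither the mismatch nor the observation SNRs need be small, and there is no upper limit on the power.
- We show that coding can strictly beat AF if either size requirement in Theorem 1 is removed (Theorem 3).

The new part is the converse. The AF allocation for a sum-power constraint is due to Xiao, Cui, Luo and Goldsmith [7]. Power control for analog transmission under individual constraints appears in [8], [9]. The converse borrows three general devices: conditioning on weak Gaussian side observations, as in [10]; projecting onto single summands, as in entropic central limit theorems [11]; and the Maurey–Pisier Gaussian rotation [12].

Section II describes the model. Section III contains the theorems, Section IV compares them with the bounds of [1], and Section V concludes. The supporting lemmas are proved in the appendices.

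## II. COMMUNICATION MODEL

### A. Notation

Boldface letters denote parameter vectors in $\mathbb R^M$, with Euclidean norm $|\cdot|$. All block quantities are normalized by the block length $N$. For random vectors in $\mathbb R^N$, and for possibly random matrices with $N$ rows,
$$\langle X,Y\rangle=\tfrac1N\mathbb E\,X^TY,\qquad \langle A,B\rangle=\tfrac1N\mathbb E\operatorname{Tr}(AB^T).$$
The corresponding norms are $\|\cdot\|$, and $\|\cdot\|_{op}$ is the operator norm. We write
$$\operatorname{tr}=\tfrac1N\operatorname{Tr},\qquad \operatorname{ld}=\tfrac1N\log\det,\qquad \operatorname{mmse}(X|V)=\|X-\mathbb E[X|V]\|^2 .$$
The symbol $\mathsf I$ denotes mutual information in nats multiplied by $2/N$. Unless stated otherwise, $Z$ and its decorated versions are standard Gaussian vectors independent of everything else.

### B. Problem Definition

The source $S$, the sensing noises $W_1,\dots,W_M$ and the channel noise $Z$ are independent $\mathcal N(0,I_N)$ vectors. Sensor $m$ applies a measurable map $\varphi_m:\mathbb R^N\to\mathbb R^N$ to its observation $U_m$, and
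$$U_m=\beta_mS+W_m,\qquad X_m=\alpha_m\varphi_m(U_m),\qquad Y=\sum_mX_m+Z. \tag{1}$$
Thus $X_m$ is the *received* signal of sensor $m$.

Let $J_S(\boldsymbol P)$ be the infimum of $\operatorname{mmse}(S|Y)$ over all $N$ and all encoders with $\|\varphi_m(U_m)\|^2\le P_m$. Define $J_S(P_T)$ in the same way under the constraint $\sum_m r_m\|\varphi_m(U_m)\|^2\le P_T$. All parameters are positive. Put
$$a_m^2=\frac{\alpha_m^2P_m}{1+\beta_m^2},\qquad c_m=\frac{r_m(1+\beta_m^2)}{\alpha_m^2},\qquad q_m=\frac{\|X_m\|^2}{1+\beta_m^2}. \tag{2}$$
The two constraints become $q_m\le a_m^2$ and $\sum_m c_mq_m\le P_T$.

The AF scheme $X_m=g_mU_m$ has $q_m=g_m^2$ and distortion
$$D(\boldsymbol g)=\left(1+\frac{(\boldsymbol g^T\boldsymbol\beta)^2}{1+|\boldsymbol g|^2}\right)^{-1}. \tag{3}$$
With $D_0=(1+|\boldsymbol\beta|^2)^{-1}$, the bounds of [1, Theorem 1] are
$$J_S^L(\boldsymbol P)=D_0\left(1+\frac{|\boldsymbol\beta|^2}{1+|\boldsymbol a|^2+(\boldsymbol a^T\boldsymbol\beta)^2}\right),\qquad J_S^U(\boldsymbol P)=D(\boldsymbol a). \tag{4}$$

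## III. DISTORTION METRICS

Throughout, $K\ge2$, and $n_0(K)$ is the number in Lemma 5 (Appendix E). It is at most $\exp(K^{c_0})$ for an absolute constant $c_0$.

### A. Individual Power Constraints

Define the *prices* $\mu_m$ by
$$\mu_m=\left(\frac{\theta\beta_m}{a_m}-1\right)^+,\qquad \sum_m\mu_ma_m^2=1, \tag{5}$$
which determines a unique $\theta>0$. Let
$$b_m=\frac{\theta\beta_m}{1+\mu_m},\qquad J^*=\left(1+\sum_m\frac{\beta_m^2}{1+\mu_m}\right)^{-1}. \tag{6}$$
Here $b_m=\min(a_m,\theta\beta_m)$. Sensor $m$ is *active* if $\mu_m>0$.

A set $\mathcal C$ of active sensors is *$K$-regular* if it has two properties:

1. For all $m,j\in\mathcal C$, we have $1+\beta_m^2\le K$ and $a_m\le Ka_j$.
2. Its *bottleneck* $\mathcal B=\{m\in\mathcal C:\mu_m\ge K^{-1}\max_{j\in\mathcal C}\mu_j\}$ satisfies
$$|\mathcal B|\ge n_0(K),\qquad \sum_{m\in\mathcal B}a_m^2\ge n_0(K). \tag{7}$$

**Theorem 1.** *If the active sensors can be partitioned into $K$-regular sets, then $J_S(\boldsymbol P)=J^*$. This value is attained at block length one by $X_m=b_mU_m$. No condition is imposed on the inactive sensors.*

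*Proof:* The gains $\boldsymbol b$ are feasible, and $\sum_m\mu_mb_m^2=1$. Hence
$$1+|\boldsymbol b|^2=\sum_m(1+\mu_m)b_m^2=\theta\,\boldsymbol b^T\boldsymbol\beta ,$$
which gives $D(\boldsymbol b)=J^*$.

For the converse, fix any feasible code. By Lemma 1 (Appendix B), it has *effective gains* $\boldsymbol g$ with $\operatorname{mmse}(S|Y)=D(\boldsymbol g)$.

Let $\mathcal C$ be a set of the partition, and put
$$\bar\mu=K^{-1}\max_{j\in\mathcal C}\mu_j,\qquad \nu_m=\max(1,\mu_m/\bar\mu)\in[1,K].$$
For $0<u<\bar\mu$, the set $\mathcal C_u=\{m\in\mathcal C:\mu_m>u\}$ contains $\mathcal B$, and $b_m=a_m$ on it. Lemma 5 therefore gives
$$\sum_{m\in\mathcal C_u}\nu_m\big(2b_m|g_m|-b_m^2-q_m\big)\le0 .$$
Integrate over $u$, use $\nu_m\min(\mu_m,\bar\mu)=\mu_m$, and sum over the partition. This yields
$$2\sum_m\mu_mb_m|g_m|\le\sum_m\mu_mb_m^2+\sum_m\mu_mq_m\le2. \tag{8}$$

Put $v_m=\mu_mb_m$. Then $|\boldsymbol v^T\boldsymbol g|\le1$ by (8). Also $\theta\boldsymbol\beta=\boldsymbol b+\boldsymbol v$, so $\theta\,\boldsymbol v^T\boldsymbol\beta=1+|\boldsymbol v|^2$. For any real $\kappa$, apply the Cauchy–Schwarz inequality to $\boldsymbol v^T\boldsymbol\beta=\kappa\,\boldsymbol v^T\boldsymbol g+\boldsymbol v^T(\boldsymbol\beta-\kappa\boldsymbol g)$:
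$$\kappa^2+|\boldsymbol\beta-\kappa\boldsymbol g|^2\ge\frac{(\boldsymbol v^T\boldsymbol\beta)^2}{1+|\boldsymbol v|^2}=\sum_m\frac{\mu_m\beta_m^2}{1+\mu_m}. \tag{9}$$
The minimum of the left side over $\kappa$ is $1+|\boldsymbol\beta|^2-1/D(\boldsymbol g)$. Hence $D(\boldsymbol g)\ge J^*$. ∎

**Corollary 1.** *(a) Suppose the network consists of clusters within which $(a_m,\beta_m)$ is constant. If $1+\beta_m^2\le K$ for all $m$, and the cluster of each sensor $m$ has at least $n_0(K)\max(1,a_m^{-2})$ members, then $J_S(\boldsymbol P)=J^*$.*

*(b) Let the pairs $(a_m,\beta_m)$ be i.i.d. on a compact subset of $(0,\infty)^2$. Let $z^*$ be the essential supremum of $z_m=\beta_m/a_m$, and let $\Psi(x)=\Pr(z_m\ge z^*-x)$. If $\Psi(2x)\le c\Psi(x)$ for some $c$ and all $x>0$, then $\Pr\{J_S(\boldsymbol P)=J^*\}\to1$ as $M\to\infty$.*

*Proof:* In (a), every active cluster is $K$-regular.

In (b), choose $K$ so that property 1 holds on the whole support. It then suffices that $n$ sensors have $\mu_m\ge\frac12\max_j\mu_j$, for a suitable $n$ independent of $M$. If $\Psi(0)>0$, this follows from the law of large numbers.

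Otherwise, fix $\Lambda>2n$ and let $x_M=\inf\{x:M\Psi(x)\ge\Lambda\}$. Then $0<x_M\to0$, and
$$M\Psi(x_M)\ge\Lambda,\qquad M\Psi(2x_M)\le c^2M\Psi(x_M/2)\le c^2\Lambda .$$
At $\theta'=1/(z^*-2x_M)$, the sum in (5) has mean $O(\Lambda x_M)\to0$. So $\theta\ge\theta'$ with probability tending to one. On that event, every sensor with $z_m\ge z^*-x_M$ has $\mu_m\ge\frac12\max_j\mu_j$. By Chebyshev's inequality, there are fewer than $n$ such sensors with probability at most $4/\Lambda$. Let $M\to\infty$ and then $\Lambda\to\infty$. ∎

**Remark 1.** *Part (a) extends Gastpar's theorem from one cluster to any number of large clusters. The ratios between the channel gains or powers of different clusters are unrestricted.*

### B. Weighted Sum-Power Constraint

When the allocation is optimized, the hypothesis on the bottleneck is not needed.

**Theorem 2.** *Let $\alpha_m,\beta_m,r_m\in[1/K,K]$ for all $m$. If $M\ge n_0(K^{11})$ and $P_T\ge K^6n_0(K^{11})$, then*
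$$J_S(P_T)=\left(1+P_T\sum_{m=1}^M\frac{\alpha_m^2\beta_m^2}{r_m+r_m\beta_m^2+P_T\alpha_m^2}\right)^{-1}. \tag{10}$$
*That is, the upper bound of [1, Theorem 2] is exact.*

*Proof:* Put $\mu_m=c_m/P_T$, so that the constraint reads $\sum_m\mu_mq_m\le1$. Define $\boldsymbol b$ and $J^*$ by (6), with $\theta$ chosen so that $\sum_m\mu_mb_m^2=1$. Then $J^*$ is the right side of (10). As before, the gains $\boldsymbol b$ are feasible and attain it.

Since $c_m\in[K^{-3},K^6]$, we have
$$\frac{\mu_m}{\mu_j}\le K^9,\qquad \frac{b_m}{b_j}\le K^{11},\qquad |\boldsymbol b|^2\ge\frac1{\max_j\mu_j}\ge \frac{P_T}{K^6}.$$
So Lemma 5 applies to the set of all sensors, with $K^{11}$ in place of $K$ and $\nu_m=\mu_m/\min_j\mu_j$. It gives (8), and (9) completes the proof. ∎

**Remark 2.** *The power threshold does not grow with $M$. The power per sensor may therefore vanish, stay constant or diverge as the network grows.*

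### C. Networks in Which Coding Helps

Consider $n$ identical sensors with parameters $(a,\beta)$ and one helper with parameters $(a_0,\beta_0)$. Assume $a_0>\theta\beta_0$, where $na(\theta\beta-a)=1$. The helper is then inactive and has power to spare. With $\gamma=1+\beta_0^2$,
$$\frac1{J^*}=\gamma+\frac{n^2a^2\beta^2}{1+na^2}.$$

**Theorem 3.** *In this network, $J_S(\boldsymbol P)<J^*$ in each of the following cases:*

*(a) $n=1$, with $a,\beta,\beta_0$ arbitrary;*

*(b) $n$ is arbitrary, $\beta^2=3$, $na^2<1/32$, and $\beta_0$ is large enough given $n$ and $a$.*

*Hence neither inequality in (7) can be omitted.*

*Proof:* It suffices to beat $J^*$ using any finite helper power. Such a scheme can be time-shared with AF over a small fraction of the block, because AF leaves the helper's constraint slack.

(a) Use Berger–Tung coding [13] with test channels $U_0+\epsilon Z_0$ and $gU_1+Z_1$, followed by channel coding. The helper needs a finite rate, and sensor 1 needs rate
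$$\tfrac12\log\big(1+g^2\operatorname{mmse}(U_1|U_0+\epsilon Z_0)\big).$$
With enough helper power, the channel supports both rates provided this one is below $\frac12\log(1+a^2(1+\beta^2))$. Since $\operatorname{mmse}(U_1|U_0)<1+\beta^2$, some $g>a$ is allowed for all small $\epsilon$. As $\epsilon\to0$, the inverse distortion tends to $\gamma+g^2\beta^2/(1+g^2)>1/J^*$.

(b) Take $N=1$. Let $h(u)=(u^2-1)/\sqrt2$, and let the $n$ sensors use $X_m=2a\,h(U_m/2)$, which meets their constraints. Put $Y'=\sum_{m\ge1}X_m+Z$.

Suppose first that the receiver knows $Y'$ and $S_0=\mathbb E[S|U_0]$, and let $\phi=S_0(Y'-\mathbb E[Y'|S_0])$. We have $\mathbb E[h(U_m/2)|S]=\frac34h(S)$ and $\mathbb E[S^2h(U_m/2)^2]=4$. Hence, as $\gamma\to\infty$,
$$\big(\mathbb E[(S-S_0)\phi]\big)^2\sim\frac{9n^2a^2}{2\gamma^2},\qquad \limsup\mathbb E\phi^2\le1+16na^2<\frac32 .$$
For large $\gamma$, the best estimator of the form $S_0+\kappa\phi$ thus has error below $1/\gamma-3n^2a^2/\gamma^2\le J^*$.

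The strict inequality survives when $S_0$ is replaced by a sufficiently fine finite quantization. The helper sends the quantizer index times a large constant, and the receiver subtracts the nearest such point from $Y$. The residual is at most $|Y'|$ in modulus. So by dominated convergence, the loss vanishes as the constant grows. ∎

## IV. NUMERICAL RESULTS

We evaluate the formulas in two examples, measuring distortion by its excess over the full-observation error $D_0$.

### A. Individual Power Constraints

Take two clusters of $n$ sensors each, with $\beta_m=2$ throughout, $a_m=1$ in one cluster and $a_m=3$ in the other. For $n\ge n_0(5)$, Corollary 1 gives $1/J_S=1+8n-4n/(n+1)$. As $n\to\infty$, the excess distortions behave as follows.

| Lower bound in (4) | Exact value | Upper bound in (4) |
|:---:|:---:|:---:|
| $1/(64n^2)$ | $1/(16n^2)$ | $1/(32n)$ |

The lower bound is too small by a factor of four, and the upper bound has the wrong order.

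### B. Weighted Sum-Power Constraint

Take two groups of equal size with a common $\beta_m$, with $r_m=1$, and with values of $\alpha_m^2$ that differ by a factor of ten. The lower bound of [1, Theorem 2] has excess $D_0|\boldsymbol\beta|^2/(1+P_T/\lambda)$, where $1/\lambda\sim\sum_m\beta_m^2/c_m$ as $M\to\infty$. Let $M\to\infty$ and then $P_T\to\infty$. By (10), the ratio of the true excess to this one tends to
$$\frac{(\sum_m\beta_m^2c_m)(\sum_m\beta_m^2/c_m)}{|\boldsymbol\beta|^4}=3.025 .$$
No code recovers any part of this 4.8 dB gap.

## V. CONCLUSIONS

For parameters in any fixed range, enough sensors and enough total power make AF exactly optimal under a sum-power constraint. Under individual constraints, AF with power control is exactly optimal when the bottleneck is shared as in Theorem 1. In these regimes, (6) and (10) are the true source reconstruction costs for path planning.

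The thresholds that the proof gives are far beyond practical network sizes, and their true growth in $K$ is open. We have not determined the distortion of general small networks, and we have not treated field reconstruction.

## APPENDIX A
## STANDARD GAUSSIAN FACTS

Facts (F1)–(F3) follow from the Gaussian maximum entropy property [13]. All vectors are square integrable, and $\mathcal G$ is arbitrary side information.

**(F1)** For $t>0$,
$$\mathsf I(X;X+\sqrt tZ|\mathcal G)\le\operatorname{ld}\big(I+\mathbb E\operatorname{Cov}(X|\mathcal G)/t\big)\le\log\big(1+\operatorname{mmse}(X|\mathcal G)/t\big).$$

**(F2)** If $G\sim\mathcal N(0,cI)$, then
$$\mathsf I(G;V)\ge\log\frac c{\operatorname{mmse}(G|V)}\ge\frac{\|\mathbb E[G|V]\|^2}c .$$

**(F3)** Let $G$ be Gaussian with covariance $\Delta$. Let $R$ be uncorrelated with $G$, with covariance $Q\succ0$. Then $\mathsf I(G;G+R)\ge\operatorname{ld}(Q+\Delta)-\operatorname{ld}Q$.

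**(F4)** (I-MMSE relation [14].) For $u>0$,
$$\mathsf I(X;X+\sqrt uZ|\mathcal G)=\int_u^\infty\operatorname{mmse}(X|X+\sqrt tZ,\mathcal G)\,\frac{dt}{t^2}.$$

**(F5)** Let $(G_m,V_m)$ be independent pairs with $G_m\sim\mathcal N(0,cI)$, and let $\sum_m w_m^2=1$. Then
$$\mathsf I\Big(\sum_m w_mG_m;(V_m)_m\Big)\le\sum_m w_m^2\,\mathsf I(G_m;V_m).$$
This is Lieb's form $h(\sum_m w_mG_m)\ge\sum_m w_m^2h(G_m)$ of the entropy power inequality [15], applied conditionally on $(V_m)_m$.

**(F6)** (Mehler's formula [16].) If $Z_1=\sqrt tZ+\sqrt{1-t}Z'$ and $p$ is a Hermite polynomial of total degree $k$, then $\mathbb E[p(Z_1)|Z]=t^{k/2}p(Z)$.

## APPENDIX B
## EFFECTIVE GAINS OF A CODE

Let $L_m=U_m+Z_m'$. For a set $\mathcal A$ of sensors, write $L_{\mathcal A}=(L_m)_{m\in\mathcal A}$ and $Y_{\mathcal A}=\sum_{m\in\mathcal A}X_m+Z$.

**Lemma 1.** *For every code there is $\boldsymbol g\in\mathbb R^M$ with $\operatorname{mmse}(S|Y)=D(\boldsymbol g)$ such that, for every $\mathcal A$ and $T_{\mathcal A}=\sum_{m\in\mathcal A}g_mW_m$,*
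$$\mathsf I(T_{\mathcal A};Y_{\mathcal A}|S)\ge\log(1+|\boldsymbol g_{\mathcal A}|^2), \tag{11}$$
$$\mathsf I(T_{\mathcal A};Y_{\mathcal A}|S,L_{\mathcal A})\ge\log(1+|\boldsymbol g_{\mathcal A}|^2/2). \tag{12}$$
*In particular,*
$$g_m^2\le\operatorname{mmse}(X_m|S)\le(1+\beta_m^2)q_m. \tag{13}$$

*Proof:* Let $\hat S=\mathbb E[S|Y]$. If $\hat S=0$, take $\boldsymbol g=0$. Otherwise put $u_m=\langle\hat S,W_m\rangle$ and $\zeta=\hat S-\sum_m u_mU_m$.

The vector $S-\sum_m\beta_mW_m$ is independent of $(U_1,\dots,U_M,Z)$, so $\langle\hat S,S\rangle=\sum_m\beta_mu_m$. It follows that $\langle\zeta,S\rangle=\langle\zeta,W_m\rangle=0$. Also $\zeta\ne0$, since otherwise $Y$ would determine the nondegenerate Gaussian vector $\sum_m u_mU_m$, contradicting (F1).

Set $g_m=u_m/\|\zeta\|$ and $\bar\zeta=\zeta/\|\zeta\|$. Then
$$\hat S/\|\zeta\|=(\boldsymbol g^T\boldsymbol\beta)S+\sum_m g_mW_m+\bar\zeta ,$$
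where $S,W_1,\dots,W_M,\bar\zeta$ are orthonormal. Hence $\operatorname{mmse}(S|Y)=1-\langle S,\hat S\rangle^2/\|\hat S\|^2=D(\boldsymbol g)$.

Let $\mathcal G$ be $S$ or $(S,L_{\mathcal A})$, and let $G=T_{\mathcal A}-\mathbb E[T_{\mathcal A}|\mathcal G]$. Then $G\sim\mathcal N(0,cI)$ is independent of $\mathcal G$, with $c=|\boldsymbol g_{\mathcal A}|^2$ or $|\boldsymbol g_{\mathcal A}|^2/2$ respectively. Moreover $\langle G,\bar\zeta\rangle=0$.

The vector $G+\bar\zeta$ is a function of $(Y_{\mathcal A},\mathcal G,W_{\mathcal A^c})$, and a multiple of it estimates $G$ with error $c/(1+c)$. Since $W_{\mathcal A^c}$ is independent of $(G,Y_{\mathcal A},\mathcal G)$, (F2) gives (11) and (12). Taking $\mathcal A=\{m\}$ in (11) and using (F1) gives (13). ∎

## APPENDIX C
## ESTIMATION FROM A SUM OF MANY SIGNALS

The next lemma says that a linear receiver is nearly as good as any receiver, if it is also given a noisy copy of each summand. The copies may have total noise variance $nt$ much larger than one, and the bound does not depend on the dimension.

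**Lemma 2.** *Let $(\xi_m,\chi_m)$, $1\le m\le n$, be independent square-integrable pairs in $\mathbb R^N\times\mathbb R^{N'}$. Let $0<t\le1$, $Y=\sum_m\chi_m+Z$ and $V_m=\chi_m+\sqrt tZ_m$. Then*
$$\min_{\Gamma\in\mathbb R^{N\times N'}}\Big\{\|\Gamma\|^2+\sum_m\operatorname{mmse}(\xi_m-\Gamma\chi_m|V_m)\Big\}\le(1+nt^2)\operatorname{mmse}\Big(\sum_m\xi_m\Big|Y\Big).$$

*Proof:* The objective is a strictly convex quadratic in $\Gamma$. Let $\Gamma$ be its minimizer and $D_*$ its minimum. Put
$$\Xi_m=\xi_m-\Gamma\chi_m-\mathbb E[\xi_m-\Gamma\chi_m|V_m],\qquad \Xi=\sum_m\Xi_m .$$
Stationarity gives $\Gamma=\sum_m\mathbb E[\Xi_m\chi_m^T]$.

Neither side of the lemma depends on how $Z,Z_1,\dots,Z_n$ are coupled with one another. We choose $Z_m=\sqrt tZ+\sqrt{1-t}Z_m''$. Then
$$Y-V_m=\sum_{j\ne m}\chi_j+(Z-\sqrt tZ_m)$$
is independent of $(\xi_m,\chi_m,Z_m)$, and so $\mathbb E[\Xi|Y]=0$. Since $\Xi_m$ is centered and independent of $\xi_j$ for $j\ne m$,
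$$\Big\langle\Xi,\sum_m\xi_m\Big\rangle=\sum_m\|\Xi_m\|^2+\sum_m\langle\Xi_m,\Gamma\chi_m\rangle=D_* .$$
Therefore $D_*^2\le\|\Xi\|^2\operatorname{mmse}(\sum_m\xi_m|Y)$.

It remains to bound $\|\Xi\|$. Expand $\mathbb E[\Xi_m|Z_m]$ in Hermite polynomials. The constant term is zero. Since $\mathbb E[\Xi_mV_m^T]=0$, the linear term is $-t^{-1/2}\mathbb E[\Xi_m\chi_m^T]Z_m$. By (F6),
$$\mathbb E[\Xi_m|Z]=-\mathbb E[\Xi_m\chi_m^T]Z+R_m,\qquad \|R_m\|\le t\|\Xi_m\|,$$
where $R_m$ is orthogonal to all linear functions of $Z$. The $\Xi_m$ are conditionally independent given $Z$, so
$$\|\Xi\|^2\le\sum_m\|\Xi_m\|^2+\|\Gamma\|^2+t^2\Big(\sum_m\|\Xi_m\|\Big)^2\le(1+nt^2)D_* .\qquad∎$$

## APPENDIX D
## A SINGLE ENCODER

This appendix concerns one sensor with signal $U+f(U)$. Suppose that, given a coarse description of $f$, the map is nearly affine with a slope that may depend on $S$. We show that it then does little better than its linear part. The reason is that the sensor does not know $S$.

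Let $U=\beta S+W$ with $1+\beta^2\le K$. Let $f=f(U)$, $e=\|f\|^2<\infty$ and $A=\mathbb E[fW^T]$. For $\rho\ge1$, define
$$L=U+Z',\qquad \tilde V=f+\sqrt\rho\,Z_1,\qquad V=\tilde V+\sqrt{\rho^2-\rho}\,Z_2 .$$
Put $\check f=f-\mathbb E[f|S,L,V]$ and $\check U=U-\mathbb E[U|S,L,V]$. Let
$$\omega=\min_H\|\check f-H(S)\check U\|^2\le e,$$
where the minimum is over measurable matrix functions $H$. It is attained by linear regression conditional on $S$.

**Lemma 3.** *With $\varepsilon=\sqrt{\omega e}+e/\sqrt\rho$,*
$$\operatorname{mmse}(U+f\,|\,S,L,\tilde V)\le\tfrac12\|I+A\|^2+100K\varepsilon . \tag{14}$$

*Proof:* We use one estimate repeatedly. Let $\mathcal G$ be jointly Gaussian with $U$, with $(\mathcal G,U)$ independent of $(Z_1,Z_2)$. Suppose $G=U-\mathbb E[U|\mathcal G]$ has covariance $cI$ with $c\le\frac12$. By (F1) and (F2),
$$\|\mathbb E[G|\mathcal G,V]\|^2\le\frac e{2\rho^2},\qquad \|\mathbb E[G|\mathcal G,\tilde V]\|^2\le\frac e{2\rho}. \tag{15}$$
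For $\mathcal G=(S,L)$, we have $G=W':=(W-Z')/2$, with $c=\frac12$ and $\mathbb E[fW'^T]=A/2$.

*Step 1: a bounded slope.* Call $\xi$ a *test vector* if
$$\mathbb E[\xi|S,L,V]=0,\qquad \|\xi\|^2\le e,\qquad \mathbb E[\xi\xi^T|S]\preceq\rho I .$$
We construct $H(S)$ with $\|H\|_{op}\le2\rho$ such that every test vector satisfies
$$|\langle\xi,f-H(S)U\rangle|\le2\varepsilon . \tag{16}$$

Let $H_0$ attain $\omega$, and put $\Sigma=\mathbb E[\check U\check U^T|S]$. Then
$$H_0\Sigma H_0^T\preceq\mathbb E[\check f\check f^T|S]\preceq\rho^2I,$$
where the last bound comes from estimating $f$ by $V$. Let $\Pi$ be the spectral projection of $\Sigma$ onto eigenvalues at least $\frac14$, and set $H=H_0\Pi$. Then $\frac14HH^T\preceq\rho^2I$, as required.

We have $\Sigma=\frac12I-\mathbb E[\hat W\hat W^T|S]$, where $\hat W=\mathbb E[W'|S,L,V]$. So (15) gives $\mathbb E\operatorname{tr}(I-\Pi)\le2e/\rho^2$. Now write
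$$\langle\xi,f-HU\rangle=\langle\xi,\check f-H_0\check U\rangle+\langle\xi,H_0(I-\Pi)\check U\rangle .$$
The first term is at most $\sqrt{\omega e}$ in modulus. In the second, $H_0(I-\Pi)\check U$ has norm at most $\sqrt e$. It lies in an $S$-measurable subspace of dimension at most $\operatorname{rank}(I-\Pi)$, and the projection of $\xi$ onto that subspace has squared norm at most $\rho\cdot2e/\rho^2$. This proves (16).

*Step 2: the slope hardly depends on $S$.* Write $S=\frac\beta{1+\beta^2}U+R$, with $R$ independent of $U$. Define $S'$ in the same way with $R'$ in place of $R$. Here $R'$ has the law of $R$, the pair $(R,R')$ is jointly Gaussian with coordinatewise correlation $\varrho\in[0,1]$, and it is independent of $(U,Z',Z_1,Z_2)$.

The joint law of $(S,S',U,L,V)$ is symmetric in $S$ and $S'$. The correlation of $S$ and $S'$ is $(\beta^2+\varrho)/(1+\beta^2)$, which can take any value in $[1-1/K,1]$. For $\mathcal G=(S,S',L)$, the vector $G$ has covariance $cI$, where
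$$\frac1c=1+\frac1{1+\beta^2}+\frac2{1+\varrho}\cdot\frac{\beta^2}{1+\beta^2}\in[2,3].$$

Call a random matrix $\Phi$ *admissible* if $\|\Phi\|_{op}\le\sqrt\rho$ almost surely and $\|\Phi\|^2\le e$. Let $\Phi$ be admissible and a function of $(S,S')$, and put $\hat G=\mathbb E[G|\mathcal G,V]$. Then $\xi=\Phi(G-\hat G)$ is a test vector, and
$$\langle\xi,f-H(S)U\rangle=\langle\Phi G,f\rangle-c\langle\Phi,H(S)\rangle-\langle\Phi\hat G,f\rangle+\langle\Phi\hat G,H(S)\hat G\rangle .$$
By (15), each of the last two terms is at most $e/\sqrt\rho$ in modulus. So (16) gives
$$\big|\langle\Phi G,f\rangle-c\langle\Phi,H(S)\rangle\big|\le4\varepsilon . \tag{17}$$
By symmetry, (17) also holds with $H(S')$. Hence $|\langle\Phi,H(S)-H(S')\rangle|\le24\varepsilon$. Conditional expectation preserves admissibility, so this last bound holds for every admissible $\Phi$.

Let $k=\lceil K\rceil$, let $S''$ be an independent copy of $S$, and put
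$$S_j=S\cos\frac{j\pi}{2k}+S''\sin\frac{j\pi}{2k},\qquad 0\le j\le k .$$
Consecutive terms have correlation $\cos\frac\pi{2k}\ge1-1/K$. Summing the last bound along this chain gives, for every admissible $\Phi(S)$,
$$\langle\Phi(S),H(S)\rangle\le\langle\mathbb E\Phi,\mathbb EH\rangle+24k\varepsilon\le\langle\mathbb E\Phi,A\rangle+(24k+8)\varepsilon . \tag{18}$$
The second inequality is (17) with $S'=S$ and the constant matrix $\mathbb E\Phi$.

*Step 3: conclusion.* The vector $\tilde f=f-\mathbb E[f|S,L,\tilde V]$ is a test vector, because $V$ is a degraded version of $\tilde V$. Put $\Phi(S)=\mathbb E[\tilde fW'^T|S]$. Then $2\Phi\Phi^T\preceq\mathbb E[\tilde f\tilde f^T|S]$, so $\Phi$ is admissible and $\|\Phi\|^2\le\frac12\|\tilde f\|^2$. By (16) and (18),
$$\|\tilde f\|^2=\langle\tilde f,f\rangle\le\langle\Phi,H\rangle+2\varepsilon\le\|\Phi\|^2+\tfrac14\|A\|^2+(24k+10)\varepsilon .$$
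Thus $\|\tilde f\|^2\le\frac12\|A\|^2+(48k+20)\varepsilon$. By (15),
$$\langle W',\tilde f\rangle=\tfrac12\operatorname{tr}A-\langle\mathbb E[W'|S,L,\tilde V],f\rangle\le\tfrac12\operatorname{tr}A+\varepsilon .$$
The left side of (14) is at most $\|W'+\tilde f\|^2$, which is at most $\frac12\|I+A\|^2+(48k+22)\varepsilon$. Finally, $48k+22\le100K$. ∎

## APPENDIX E
## THE POWER COST OF EFFECTIVE GAINS

The next lemma removes the factor $1+\beta_m^2$ from (13), on average over a large set of sensors.

**Lemma 4.** *For $K\ge2$ there is $n_1(K)\le\exp(K^{O(1)})$ with the following property. Take any code with effective gains $\boldsymbol g$. Let $\mathcal D$ be a set of $n\ge n_1(K)$ sensors with $|\boldsymbol g_{\mathcal D}|^2\ge n_1(K)$. Suppose that $1+\beta_m^2\le K$, $g_m^2\le Kg_j^2$ and $\nu_m\in[1,K]$ for all $m,j\in\mathcal D$. Then*
$$\sum_{m\in\mathcal D}\nu_mg_m^2\le\sum_{m\in\mathcal D}\nu_mq_m .$$

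*Proof:* Sums run over $\mathcal D$ unless indicated. Let $\rho\ge1$ and $0<\delta\le\frac14$ be parameters to be fixed at the end, and take $n_1=(\rho^2K/\delta)^2$. The letter $C$ denotes quantities bounded by a fixed power of $K$. They do not depend on $\rho$, $\delta$, $n$, $N$ or the code.

Put $\sigma=1/|\boldsymbol g_{\mathcal D}|$ and $\tau_m=\sigma g_m$, and multiply every $X_m$ by $\sigma$. The channel noise becomes $\sigma Z$, and
$$\sum\tau_m^2=1,\qquad \frac1{Kn}\le\tau_m^2\le\frac Kn,\qquad \sigma^2\le\frac\delta{2K}\le\frac1{16}.$$
Write $T=\sum\tau_mW_m$, $X=\sum X_m$ and $\tau_{\mathcal A}^2=\sum_{m\in\mathcal A}\tau_m^2$.

Decompose $X_m=B_mU_m+X_m^\circ$, where $B_m$ is a constant matrix and $\mathbb E[X_m^\circ U_m^T]=0$. Since $\mathbb E[W_m|U_m]$ is linear, also $\mathbb E[X_m^\circ W_m^T]=0$. Put $d_m=\|X_m^\circ\|^2$ and $d=\sum d_m$.

Multiplying all $X_m$ by one orthogonal matrix preserves the powers and (11)–(13). By polar decomposition, we may therefore assume that $\bar B=\sum\tau_mB_m$ is symmetric and positive semidefinite.

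Suppose the lemma fails. Since $\|X_m\|^2=(1+\beta_m^2)\|B_m\|^2+d_m$, this implies
$$\sum\nu_m(\tau_m^2-\|B_m\|^2)>d/K . \tag{19}$$
We have $\operatorname{mmse}(X_m|S)\le\|B_m\|^2+d_m$. So by (13), the slack $s_m=\|B_m\|^2+d_m-\tau_m^2$ is nonnegative. Then (19) gives
$$\sum s_m\le\sum\nu_ms_m\le Kd,\qquad \operatorname{mmse}(X|S)\le\sum\|B_m\|^2+d\le1+Kd . \tag{20}$$

*Step 1: the code is within $O(d)$ of AF.* Let $\ell=\mathsf I(X;X+\sigma Z|T,S)$ be the information that the channel carries beyond $T$. The chain rule and (11) give
$$\log(1+\sigma^{-2})+\ell\le\mathsf I(X;X+\sigma Z|S). \tag{21}$$
By (F1) and (20), it follows that $\ell\le Kd$.

Write $X-\mathbb E[X|S]=\bar BT+G+R$, where
$$G=\sum(B_m-\tau_m\bar B)W_m,\qquad R=\sum\big(X_m^\circ-\mathbb E[X_m^\circ|S]\big).$$
The three terms are uncorrelated, $\|R\|^2\le d$, and $G$ is Gaussian and independent of $(T,S)$. Let $Q=\operatorname{Cov}(G+R)$. Raising the noise variance to $\frac18$ and using (F3),
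$$\ell\ge\mathsf I(G;G+R+Z/\sqrt8)\ge\operatorname{ld}(I+8Q)-8d .$$

Let $\Lambda$ be the matrix $\sigma^2I+\bar B^2$ with its eigenvalues below $\frac18$ raised to $\frac18$. Then $\operatorname{ld}(\Lambda+Q)\le\operatorname{ld}\Lambda+\operatorname{ld}(I+8Q)$. Hence (21) and (F1) give
$$\log(1+\sigma^2)\le\operatorname{ld}(\sigma^2I+\bar B^2+Q)-\ell\le\operatorname{ld}\Lambda+8d .$$
For $x\ge0$,
$$\log\max\big(\sigma^2+x^2,\tfrac18\big)\le\log(1+\sigma^2)+\frac{2(x-1)}{1+\sigma^2}.$$
Indeed, the right side is at least $-2>\log\frac18$. If $\sigma^2+x^2>\frac18$, then $x>\sigma$. On $[\sigma,\infty)$ the function $\log(\sigma^2+x^2)$ is concave, and the right side is its tangent at $1$.

Applying this to the eigenvalues of $\bar B$ gives $\operatorname{tr}\bar B\ge1-8d$. With (20),
$$\sum\|B_m-\tau_mI\|^2=\sum\|B_m\|^2-2\operatorname{tr}\bar B+1\le(K+16)d .$$
The deviations $F_m=X_m-\tau_mU_m$ therefore satisfy
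$$\mathcal E:=\sum\|F_m\|^2\le Cd . \tag{22}$$

*Step 2: the total deviation is predictable at some noise level.* Let $\mathcal J$ consist of the $\lceil\delta n\rceil$ sensors with the smallest values of $\|F_m\|^2+s_m$. Then
$$\sum_{m\in\mathcal J}(\|F_m\|^2+s_m)\le C\delta d,\qquad \tau_{\mathcal J}^2\ge\delta/K\ge2\sigma^2 . \tag{23}$$
Put $F=\sum F_m$, $F_{\mathcal J}=\sum_{m\in\mathcal J}F_m$ and $F'=F-F_{\mathcal J}$.

The vectors $X$ and $F$ differ by a function of $(T,S)$, and $\delta\ge\sigma^2$. So $\mathsf I(F;F+\sqrt\delta Z_1|T,S)\le\ell$. Subtracting $F_{\mathcal J}+\sqrt\delta Z_2$ from $F+\sqrt\delta Z_1$ gives $F'$ in noise of variance $2\delta$. By data processing, independence of the two noises, (F1) and (23),
$$\mathsf I(F';F'+\sqrt{2\delta}Z|T,S)\le\ell+\frac1\delta\sum_{m\in\mathcal J}\|F_m\|^2\le Cd .$$
By (F4), there is $t\in[2\delta,1]$ with
$$\frac1t\operatorname{mmse}(F'|F'+\sqrt tZ,T,S)\le\frac{Cd}{\log(1/(2\delta))}. \tag{24}$$

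*Step 3: the individual deviations are locally affine.* For $f_m=F_m/\tau_m$, define $e_m,\tilde V_m,V_m,\omega_m$ as in Appendix D, with independent noises for different sensors.

Condition on $S=s$. Apply Lemma 2 to the sensors outside $\mathcal J$, with copy noise variance $n^{-1/2}$ and
$$\xi_m=F_m,\qquad \chi_m=\big(F_m/\sqrt t,\ \tau_mW_m/\tau_{\mathcal J}\big).$$
As the channel noise, take $(Z,\sum_{j\in\mathcal J}\tau_jW_j/\tau_{\mathcal J})$. It is standard Gaussian and independent of these pairs. The channel output is then equivalent to $(F'+\sqrt tZ,T)$, and the factor in Lemma 2 is at most $2$.

The copy of $\chi_m$ shows $F_m$ in noise of variance $t/\sqrt n\ge\rho^2\tau_m^2$. It shows $W_m$ in noise of variance $\tau_{\mathcal J}^2/(\tau_m^2\sqrt n)\ge\delta\sqrt n/K\ge1$. It is thus a degraded version of $(V_m,L_m)$. Writing the minimizer as $\Gamma=(\sqrt t\,\Gamma_1,\ \tau_{\mathcal J}H)$, we obtain, conditionally on $S=s$,
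$$t\|\Gamma_1\|^2+\sum_{m\notin\mathcal J}\operatorname{mmse}(F_m-\Gamma_1F_m-\tau_mHW_m|V_m,L_m)\le2\operatorname{mmse}(F'|F'+\sqrt tZ,T).$$

Estimating $F_m$ by $\tau_mV_m$ gives $\operatorname{mmse}(\Gamma_1F_m|V_m,L_m)\le\rho^2\tau_m^2\|\Gamma_1\|^2$. By the triangle inequality and $\rho^2/t\ge1$, still conditionally on $S=s$,
$$\sum_{m\notin\mathcal J}\operatorname{mmse}(F_m-\tau_mHW_m|V_m,L_m)\le\frac{4\rho^2}t\operatorname{mmse}(F'|F'+\sqrt tZ,T).$$
Minimize each term over $H$, average over $s$, and use (24). For $m\in\mathcal J$, use $\omega_m\le e_m$ and (23). This gives
$$\sum\tau_m^2\omega_m\le Cd\left(\frac{\rho^2}{\log(1/(2\delta))}+\delta\right). \tag{25}$$

*Step 4: the nonlinear parts give almost no gain.* Let
$$\mathcal A=\mathcal J\cup\{m\in\mathcal D:\tau_m^2>\|B_m\|^2\},\qquad \Omega=\sum_{m\in\mathcal A}\operatorname{mmse}(X_m|S,L_m,\tilde V_m).$$
Apply (F5) conditionally on $(S,L_{\mathcal A})$, and then (F1):
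$$\mathsf I(T_{\mathcal A};\tilde V_{\mathcal A}|S,L_{\mathcal A})\le\sum_{m\in\mathcal A}\frac{\tau_m^2}{\tau_{\mathcal A}^2}\cdot\frac{e_m}\rho\le\frac{\mathcal E}{\rho\tau_{\mathcal A}^2}.$$
The $X_m$, $m\in\mathcal A$, are independent given $(S,L_{\mathcal A},\tilde V_{\mathcal A})$. So (12), the chain rule and (F1) give
$$\log\Big(1+\frac{\tau_{\mathcal A}^2}{2\sigma^2}\Big)\le\frac{\mathcal E}{\rho\tau_{\mathcal A}^2}+\log\Big(1+\frac\Omega{\sigma^2}\Big).$$
Using $\exp(-x)\ge1-x$ and $\sigma^2\le\tau_{\mathcal A}^2/2$, we get
$$\Omega\ge\tfrac12\tau_{\mathcal A}^2-\mathcal E/\rho .$$

For an upper bound on $\Omega$, note that $X_m=\tau_m(U_m+f_m)$ and $\tau_m(I+\mathbb E[f_mW_m^T])=B_m$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Omega\le\frac12\sum_{m\in\mathcal A}\|B_m\|^2+C\Big(\sqrt{\mathcal E\textstyle\sum\tau_m^2\omega_m}+\mathcal E/\sqrt\rho\Big).$$

Combine the two bounds on $\Omega$. On $\mathcal A$, the term $\tau_m^2-\|B_m\|^2$ can be negative only for $m\in\mathcal J$, and there it is at least $-s_m$. So (22), (23) and (25) yield
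$$\sum(\tau_m^2-\|B_m\|^2)^+\le Cd\left(\frac1{\sqrt\rho}+\frac\rho{\sqrt{\log(1/(2\delta))}}+\sqrt\delta\right).$$
Choose first $\rho$, and then $\log(1/(2\delta))$, to be sufficiently large fixed powers of $K$. The right side is then at most $d/K^2$, which contradicts (19). These choices give $n_1\le\exp(K^{O(1)})$. ∎

A code need not have comparable effective gains. The last lemma removes that assumption.

**Lemma 5.** *Let $K\ge2$ and $n_0(K)=64K^6n_1(64K^4)$. Let $\mathcal C$ be a set of sensors with numbers $b_m>0$ and $\nu_m\in[1,K]$. Suppose that $1+\beta_m^2\le K$ and $b_m\le Kb_j$ for all $m,j\in\mathcal C$, and that $|\mathcal C|\ge n_0(K)$ and $\sum_{m\in\mathcal C}b_m^2\ge n_0(K)$. Then every code satisfies*
$$\sum_{m\in\mathcal C}\nu_m\big(2b_m|g_m|-b_m^2-q_m\big)\le0 .$$

*Proof:* Write $y_m=2b_m|g_m|-b_m^2-q_m$ and $b_*=\max_{m\in\mathcal C}b_m$. Let
$$\mathcal D=\{m\in\mathcal C:\ b_m/4\le|g_m|\le2Kb_m\}.$$
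By (13), $q_m\ge g_m^2/K$. Hence $y_m\le Kb_m^2$ for all $m\in\mathcal C$, and $y_m\le-b_m^2/2$ for $m\in\mathcal C\setminus\mathcal D$.

If $|\mathcal D|\le|\mathcal C|/(4K^4)$, then
$$\sum_{m\in\mathcal C}\nu_my_m\le|\mathcal D|K^2b_*^2-\frac{|\mathcal C|}2\cdot\frac{b_*^2}{2K^2}\le0 .$$

Otherwise $|\mathcal D|\ge n_1(64K^4)$, and
$$|\boldsymbol g_{\mathcal D}|^2\ge\frac{|\mathcal C|\,b_*^2}{64K^6}\ge n_1(64K^4).$$
Also $g_m^2\le64K^4g_j^2$ on $\mathcal D$. Since $y_m\le g_m^2-q_m$, Lemma 4 with $64K^4$ in place of $K$ gives $\sum_{m\in\mathcal D}\nu_my_m\le0$. The remaining terms are negative. ∎
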